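# Short proofs for implicit causal designs in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2026) shows that a regression estimates a contrast of potential outcomes, whatever those outcomes are, exactly when the true assignment process is one of the regression's *implicit designs*. This note gives self-contained proofs of that theorem and of its two companions, on double robustness and on five standard specifications. The main theorem reduces to the defining property of conditional expectation. This compresses an argument that was already brief, but does not change its idea. The substantial simplification is in applying the theorem: checking a guess for the regression weights replaces block inversion and two auxiliary propositions. The shorter argument also reveals an exception to an existence claim and characterizes when multivalued treatments suffer contamination.

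## 1. Introduction

Regression coefficients are often read as causal effects on the grounds that treatment is as good as random. Which assignment processes support this reading? Earlier work answers the question for particular specifications (Angrist, 1998; Kline, 2011; Athey and Imbens, 2022; Goldsmith-Pinkham et al., 2024; Blandhol et al., 2025). Chen (2026) answers it for all of them at once, using the *level independence* criterion of Blandhol et al.: adding a unit-specific constant to the potential outcomes should leave the estimand unchanged.

This note asks how little is needed to prove Chen's results. Theorems 1–3 below are his, with his numbering, except for the amendments noted after Theorem 3. The proofs use no result from his paper. They rest on two facts about the weights that a regression places on outcomes:

- The weights are orthogonal to every function of the unit exactly when their conditional mean given the unit is zero.
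- They are the only linear combination of the regressors that returns the right coefficient whenever the regression fits perfectly.

First, the main theorem follows at full strength from the first fact. The same proof covers two-stage least squares and i.i.d. sampling. The gain here is small. Chen's proof is a few lines long, and his treatment of sampling already uses iterated expectations. My proof is his argument without coordinates. **I do not claim an essentially simpler proof of Theorem 1 taken alone.** Remark 1 explains why there is little left to remove.

Second, all three parts of the double robustness theorem follow from one identity. The main ingredient, as in Chen's proof, is that least-squares residuals are orthogonal to weights built from the regressors (Robins et al., 2007; Bruns-Smith et al., 2023). The other ingredient is recentering at the design mean, as in Borusyak and Hull (2023).

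Third, the second fact removes most of the algebra from the computation of implicit designs. Chen's computation uses a population Frisch–Waugh–Lovell theorem proved by block inversion. For the Oaxaca–Blinder regression, it also uses two propositions involving ten auxiliary quantities, which cover other centerings as well. Here that case takes one paragraph. The second fact is the familiar uniqueness of a Riesz representer, and the weights that I guess for interacted regressions are population versions of those in Kline (2011) and Chattopadhyay and Zubizarreta (2023). My contribution is to use them to shorten the proof.

Section 2 states the general results, Section 3 treats the five specifications, and Section 4 gives two extensions. Section 5 concludes. The theorems are proved in the appendix.

## 2. Regression weights and the designs they imply

There are $n$ units and a finite set $\mathcal W$ of treatments. Unit $i$ has fixed potential outcomes $y_i(w)\in\mathbb R^T$ and fixed regressors $z_i(w)\in\mathbb R^{T\times K}$, which may depend on covariates $x_i$. Only the treatments $W_i$ are random, and we observe $Y_i=y_i(W_i)$.

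A *design* $\pi$ is an array of real numbers with $\sum_w\pi_i(w)=1$ for each $i$. It is *proper* if its entries are nonnegative. The true design is $\pi_i^*(w)=P(W_i=w)$. For any array $f=(f_i(w))$, write

$$
E_\pi[f\mid i]=\sum_w\pi_i(w)f_i(w),\qquad E_\pi[f]=\frac1n\sum_iE_\pi[f\mid i].
$$

The subscript is omitted when $\pi=\pi^*$. Thus $E$ is the expectation when we draw a unit uniformly and then draw its treatment. Call an array a *level* if it does not depend on $w$.

### 2.1. Basic idea

A population regression coefficient has the form $E[\rho y]$, with weights $\rho$ that do not involve the outcomes. We can therefore study it by substituting artificial outcomes.

If we substitute a level, a causal estimand must return zero. This restricts the design and gives Theorem 1. If we substitute a linear combination of the regressors, the regression must return the coefficient we put in. This determines $\rho$ and gives Theorem 3.

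### 2.2. The general characterization

Let $G_n(\pi)=E_\pi[z'z]$, and assume that $G_n=G_n(\pi^*)$ is invertible, hence positive definite. A design *generates* $G_n$ if $G_n(\pi)=G_n$. For a given $\Lambda\in\mathbb R^{k\times K}$, the estimand is

$$
\tau(y)=\Lambda G_n^{-1}E[z'y]=E[\rho y],\qquad \rho_i(w)=\Lambda G_n^{-1}z_i(w)'\in\mathbb R^{k\times T}.
$$

Chen calls the $\rho_i(w)$ *potential weights*, and the following terms are also his.

**Definition 1.** The estimand $\tau$ is *minimally quasi-experimental* if $\tau(y+c)=\tau(y)$ for all outcomes $y$ and all levels $c$. A design $\pi$ is an *implicit design* if $E_\pi[\rho\mid i]=0$ for every $i$. Its *implicit estimand* is $E_\pi[\rho y]$, with weights $\omega_i(w)=\pi_i(w)\rho_i(w)$.

**Theorem 1.** *The following are equivalent:*

1. *$\tau$ is minimally quasi-experimental.*
2. *There is a proper implicit design $\pi$ that generates $G_n$, and $\pi^*=\pi$.*

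*If they hold, $\tau$ is the implicit estimand of $\pi$.*

The theorem also shows that minimal quasi-experimentality is the same as being a *contrast*, meaning that $\tau(y)=n^{-1}\sum_{i,w}\omega_i(w)y_i(w)$ for fixed weights with $\sum_w\omega_i(w)=0$. Every contrast ignores levels, and every implicit estimand is a contrast.

**Remark 1 (What cannot be removed).** Take the regressors to be the $nT$ unit-by-period indicators. Stacking $c$ into a vector gives $\tau(y+c)-\tau(y)=\Lambda c$, and $\pi^*$ is an implicit design exactly when $\Lambda=0$. So Theorem 1 contains the statement that a matrix annihilating every vector is zero. Apart from definitions and linearity, this statement is all that its proof uses.

### 2.3. Double robustness from one identity

Write $\hat E[f]=n^{-1}\sum_if_i(W_i)$ for sample averages. Let $\hat\beta$ be the OLS estimator and let $e=y-z\hat\beta$, so that $\hat E[z'e]=0$.

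Fix a design $\tilde\pi$ with positive entries, and target weights $\tilde\omega_i(w)=\tilde\pi_i(w)a_i(w)$. The augmented inverse propensity weighting estimator (Bang and Robins, 2005) with outcome model $z\hat\beta$ is

$$
\begin{aligned}
\mathrm{AIPW}(a)&=\frac1n\sum_{i,w}\tilde\omega_i(w)\left\{z_i(w)\hat\beta+\frac{\mathbf 1(W_i=w)}{\tilde\pi_i(w)}\bigl(Y_i-z_i(w)\hat\beta\bigr)\right\}\\
&=E_{\tilde\pi}[az]\,\hat\beta+\hat E[ae].
\end{aligned}
\tag{2.1}
$$

The level $\tilde\rho_i=E_{\tilde\pi}[\rho\mid i]$ measures how far $\tilde\pi$ is from being an implicit design.

**Theorem 2.**

1. *If $\tilde\pi$ is an implicit design and generates $G_n$, then $\mathrm{AIPW}(\rho)=\Lambda\hat\beta$.*

2. *Suppose $z=(z_1,z_2)$, where $z_1$ has $k$ columns and $z_2$ is a level, and let $\Lambda=(I_k,0)$. Put*
$$u=z_1-E_{\tilde\pi}[z_1\mid i],\qquad \tilde V=E_{\tilde\pi}[u'u],\qquad H=\Lambda G_n^{-1}\Lambda',$$
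*and assume $\tilde V$ is invertible. Then $a=\tilde V^{-1}u'$ gives contrast weights $\tilde\omega$, and*
$$\mathrm{AIPW}(a)-\Lambda\hat\beta=-(H\tilde V)^{-1}\hat E[\tilde\rho e].$$

3. *Suppose in addition that $T=1$, treatment is binary, and $z_i(w)=(w,x_i')$. Write $\tilde\pi_i=\tilde\pi_i(1)$, and let $\pi_i$ be the linear projection of $\pi_i^*(1)$ on $x_i$. Then*
$$\tilde V=\frac1n\sum_i\tilde\pi_i(1-\tilde\pi_i),\qquad \tilde\omega_i(1)=\frac{\tilde\pi_i(1-\tilde\pi_i)}{\tilde V},$$
*and*
$$\mathrm{AIPW}(a)-\Lambda\hat\beta=-\frac1{n\tilde V}\sum_i(\tilde\pi_i-\pi_i)\,e_i(W_i).$$

## 3. Applications and examples

Applying Theorem 1 requires knowing $\rho$. The next lemma lets us check a guess instead of inverting $G_n$.

**Lemma 1.** *If $a=Bz'$ for a constant matrix $B$ and $E[az]=\Lambda$, then $a=\rho$.*

Indeed, the hypothesis reads $BG_n=\Lambda$.

### 3.1. Five specifications by verification

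In each row of the table, $\tau$ is the target. For binary treatments, write $\pi_i=\pi_i(1)$ and $\omega_i=\omega_i(1)$.

| # | Regression function | Conditions | Studied in |
|---|---|---|---|
| 1 | $\tau w+x_i'\gamma$ | $w$ is binary; $x_i$ contains a constant | Angrist (1998) |
| 2 | $\sum_{j=1}^J\tau_j\mathbf 1(w=j)+x_i'\gamma$ | $w\in\{0,\dots,J\}$; $x_i$ contains a constant | Goldsmith-Pinkham et al. (2024) |
| 3 | $\alpha+x_i'\gamma_1+\tau w+w(x_i-\bar x)'\gamma_2$ | $w$ is binary; $x_i$ lists the indicators of all but one cell of a partition; $\bar x=n^{-1}\sum_ix_i$ | Imbens and Wooldridge (2009); Lin (2013) |
| 4 | $\alpha+x_i'\gamma_1+\tau w+w(x_i-\bar x_1)'\gamma_2$ | $w$ is binary; $\bar x_1=\sum_i\pi_i^*x_i/\sum_i\pi_i^*$ | Kline (2011) |
| 5 | $\alpha_i+\mu_t+\tau w_t$ | $\mathcal W\subset\{0,1\}^T$; its nonzero elements are linearly independent, and $1_T\notin\operatorname{span}\mathcal W$ | Athey and Imbens (2022) |

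In specification 5, unit effects are removed by the within transformation $M=I_T-1_T1_T'/T$.

**Theorem 3.** *Specifications 1, 2, 3 and 5 each have exactly one implicit design $\pi$, and it generates $G_n$. In detail:*

1. *$\pi_i$ is the linear projection of $\pi_i^*$ on $x_i$. It equals the true design exactly when $\pi_i^*$ is linear in $x_i$. The weights are*
$$\omega_i=\frac{\pi_i(1-\pi_i)}{n^{-1}\sum_m\pi_m(1-\pi_m)},$$
*which are nonnegative when $\pi=\pi^*$.*

2. *$\pi_i(j)$ is the linear projection of $\pi_i^*(j)$ on $x_i$. It equals the true design exactly when every $\pi_i^*(j)$ is linear in $x_i$. Put*
$$p_i=(\pi_i(1),\dots,\pi_i(J))',\qquad V_i=\operatorname{diag}(p_i)-p_ip_i',\qquad V=\frac1n\sum_iV_i.$$
*Then $(\omega_i(1),\dots,\omega_i(J))=V^{-1}V_i$. Call the estimand contaminated if one of these matrices is not diagonal. If $J\ge2$ and $\pi$ has positive entries, the estimand is contaminated exactly when $\pi_i(\cdot)$ varies with $i$.*

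3. *$\pi_i$ is the mean of $\pi^*$ over the cell of unit $i$. It equals the true design exactly when $\pi^*$ is constant within cells. The weights are $\omega_i=1$, so the implicit estimand is the average treatment effect.*

4. *Let $s_i=(1,x_i')'$, and let $o_i$ be the affine function of $x_i$ determined by*
$$\sum_i(1-\pi_i^*)\,o_is_i=\sum_i\pi_i^*s_i.\tag{3.1}$$
*An implicit design exists exactly when no $o_i$ equals $-1$. It is then unique, with $\pi_i=o_i/(1+o_i)$. The true design is implicit exactly when the odds $\pi_i^*/(1-\pi_i^*)$ are finite and affine in $x_i$. In that case $\omega_i=\pi_i/(n^{-1}\sum_m\pi_m)$, which gives the average effect on the treated.*

5. *$\pi_i(w)=\bar\pi(w)$, where $\bar\pi(w)=n^{-1}\sum_m\pi_m^*(w)$. It equals the true design exactly when $\pi_i^*$ does not vary with $i$. With $\bar w=\sum_w\bar\pi(w)w$ and $g(w)=M(w-\bar w)$, the weights are*
$$\omega_i(w)=\frac{\bar\pi(w)\,g(w)'}{\sum_v\bar\pi(v)\|g(v)\|^2}.$$

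When the odds are finite, (3.1) gives the normal equations for regressing them on $s_i$ with weights $1-\pi_i^*$. This is how Chen describes $o_i$. He also translates the weights in part 5 into the notation of Athey and Imbens (2022), which I do not repeat.

The statement amends Chen's in two places. In part 2, he illustrates contamination with a numerical example from Goldsmith-Pinkham et al. (2024), whereas the criterion above says exactly when it occurs. In part 4, he asserts existence without the condition $o_i\ne-1$.

### 3.2. Two exceptions in the Oaxaca–Blinder regression

Both examples below use specification 4 with $n=3$. In each, $G_n$ is invertible because $x$ is nonconstant and $0<\pi_i^*<1$.

**Example 1 (No implicit design).** Let $x=(0,1,3)$ and $\pi^*=(1/2,1/2,29/30)$. For $o_i=5x_i-1$,

$$
\bigl(\pi_i^*-(1-\pi_i^*)o_i\bigr)_{i=1}^3=(1,-3/2,1/2).
$$

This vector is orthogonal to $(1,1,1)$ and to $x$, so (3.1) holds. Since $o_1=-1$, there is no implicit design, proper or otherwise. This exception does not affect Chen's criterion for a quasi-experimental interpretation, which is that the odds be affine.

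**Example 2 (The Gram matrix is not generated).** Let $x=(-1,0,1)$ and $\pi^*=(1/4,1/2,1/4)$, so that $\bar x_1=0$. Then $o_i=1/2$ solves (3.1), and $\pi_i=1/3$. The regressor $wx_i$ has second moment $2/9$ under $\pi$ and $1/6$ under $\pi^*$.

## 4. Extension: instruments and sampling

The equivalence between level independence and $E[\rho\mid i]=0$ uses only the representation $\tau=E[\rho y]$, with $\rho$ free of the outcomes. It therefore yields two further results of Chen.

**Two-stage least squares.** Let $w$ denote the instrument and $d_i(w)$ the treatment it induces. The estimand has the form $E[\rho y]$ with outcomes $y_i(d_i(w))$, where $\rho$ depends only on the instruments, covariates and first-stage moments. Adding $c_i$ to every potential outcome of unit $i$ adds $E[\rho c]$ to the estimand. So the estimand is minimally quasi-experimental exactly when $E[\rho\mid i]=0$ for all $i$.

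**Sampling.** Replace the unit label by $U=(X,Y(\cdot))$, and let $\rho=\Lambda E[z'z]^{-1}z(X,W)'$. The admissible shifts are random vectors $C$ that are independent of $W$ given $U$ and for which $z'C$ is integrable. For these, $E[\rho\mid U,C]=E[\rho\mid U]$, so $E[\rho\mid U]=0$ implies $E[\rho C]=0$. Conversely, every bounded function of $U$ is an admissible shift, so invariance implies $E[\rho\mid U]=0$ almost surely.

## 5. Conclusion

Chen's main theorem says that a regression ignores outcome levels exactly when its weights have conditional mean zero. Its proof leaves little room for simplification. The work in using it lies in finding the weights, and in all five specifications they can be guessed and then checked against outcomes that the regression fits perfectly.

## Appendix A. Proofs of the theorems

**Proof of Theorem 1.** For any level $c$,

$$
\tau(y+c)-\tau(y)=E[\rho c]=\frac1n\sum_iE[\rho\mid i]\,c_i.
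$$

This vanishes for all $c$ exactly when every $E[\rho\mid i]$ is zero, that is, when $\pi^*$ is an implicit design. That is statement 2, since $\pi^*$ is always proper and generates $G_n$. Its implicit estimand is $E[\rho y]=\tau(y)$. ∎

**Proof of Theorem 2.** The normal equations give $\hat E[\rho e]=0$. By (2.1), every regression therefore satisfies

$$
\mathrm{AIPW}(\rho-\tilde\rho)=E_{\tilde\pi}[(\rho-\tilde\rho)z]\,\hat\beta-\hat E[\tilde\rho e].\tag{A.1}
$$

*Part 1.* Here $\tilde\rho=0$ and $E_{\tilde\pi}[\rho z]=\Lambda G_n^{-1}G_n(\tilde\pi)=\Lambda$.

*Part 2.* Since $z_2$ is a level, $\rho-\tilde\rho=\Lambda G_n^{-1}(u,0)'=Hu'$. Since $E_{\tilde\pi}[u\mid i]=0$, the weights $\tilde\omega$ form a contrast, and $u$ is orthogonal to every level under $\tilde\pi$. Hence $E_{\tilde\pi}[u'z]=(\tilde V,0)=\tilde V\Lambda$, and (A.1) becomes

$$
\mathrm{AIPW}(Hu')=H\tilde V\Lambda\hat\beta-\hat E[\tilde\rho e].
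$$

The matrix $H$ is invertible, being a principal block of a positive definite matrix. Multiply on the left by $(H\tilde V)^{-1}$.

*Part 3.* Now $u_i(w)=w-\tilde\pi_i$, which gives $\tilde V$ and $\tilde\omega_i(1)$. Also, $\tilde\rho_i=\Lambda G_n^{-1}(\tilde\pi_i,x_i')'$ differs from $H(\tilde\pi_i-\pi_i)$ by a linear function of $x_i$. Such a function is orthogonal to the sample residuals, so the formula follows from part 2. ∎

**Proof of Theorem 3.**

*Parts 1 and 2.* Let $d(w)=(\mathbf 1(w=j))_{j=1}^J$, so that $z=(d',x')$. Let $p_i=\Delta x_i$ be the linear projection of $E[d\mid i]$ on $x_i$, so that $E[(d-p)x']=0$. With $B=(I_J,-\Delta)$, we have $d-p=Bz'$ and

$$
E[(d-p)d']=E[(d-p)(d-p)']=BG_nB',
$$

which is positive definite. Lemma 1 gives $\rho=(BG_nB')^{-1}(d-p)$. Thus $\pi$ is implicit exactly when $(\pi_i(j))_{j=1}^J=p_i$ for all $i$. A projection equals its argument exactly when that argument is linear in $x_i$.

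Because $x_i$ contains a constant, $G_n(\pi)$ depends on $\pi$ only through $E_\pi[dx']$. The projection preserves this matrix, so $\pi$ generates $G_n$. We may therefore evaluate $BG_nB'$ under $\pi$, which gives $n^{-1}\sum_iV_i=V$. For $\ell\ge1$, the weight $\omega_i(\ell)=\pi_i(\ell)V^{-1}(d(\ell)-p_i)$ is column $\ell$ of $V^{-1}V_i$. Part 1 is the case $J=1$.

Now let $J\ge2$ and let $\pi$ have positive entries. If $\pi_i$ does not vary with $i$, then $V^{-1}V_i=I_J$. Conversely, suppose each $V_i=VD_i$ with $D_i$ diagonal. Both $V_i$ and $V$ are symmetric, and every off-diagonal entry of $V$ is negative, so $D_i$ is a multiple of the identity. As $V_1\ne0$, we get $V_i=\lambda_iV_1$ for scalars $\lambda_i$. Comparing off-diagonal entries and row sums gives

$$
\pi_i(j)\pi_i(\ell)=\lambda_i\,\pi_1(j)\pi_1(\ell)\qquad\text{for all distinct } j,\ell\in\{0,\dots,J\}.
$$

With at least three indices, this forces all the ratios $\pi_i(j)/\pi_1(j)$ to be equal. Both vectors sum to one, so $\pi_i=\pi_1$.

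*Parts 3 and 4.* The linear combinations of the regressors are the arrays $s_i'b_w$, with $b_0$ and $b_1$ unrestricted. The coefficient $\tau$ of such an array is $v'(b_1-b_0)$, where $v=(1,\bar x')'$ in part 3 and $v=(1,\bar x_1')'$ in part 4. By Lemma 1, it suffices to find $\rho_i(1)$ and $\rho_i(0)$, affine in $x_i$, with

$$
\frac1n\sum_i\pi_i^*\rho_i(1)s_i=v=-\frac1n\sum_i(1-\pi_i^*)\rho_i(0)s_i.\tag{A.2}
$$

In part 3, let $q_i$ be the mean of $\pi^*$ over the cell of unit $i$. Positive definiteness of $G_n$ gives $0<q_i<1$. Every function of the cell is affine in $x_i$, and

$$
\rho_i(1)=1/q_i,\qquad \rho_i(0)=-1/(1-q_i)
$$

satisfy (A.2), as one sees by summing within cells. The equation $\pi_i/q_i=(1-\pi_i)/(1-q_i)$ has the single solution $\pi_i=q_i$, and then $\omega_i=1$. This design generates $G_n$ because $z_i(w)$ depends on $i$ only through its cell.

In part 4, positive definiteness of $G_n$ makes $q=n^{-1}\sum_i\pi_i^*$ positive and $\sum_i(1-\pi_i^*)s_is_i'$ invertible. So (3.1) determines $o$, and it says that

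$$
\rho_i(1)=1/q,\qquad \rho_i(0)=-o_i/q
$$

satisfy (A.2). A design is therefore implicit exactly when $\pi_i=(1-\pi_i)o_i$ for all $i$. This equation has no solution if $o_i=-1$, and otherwise has the single solution $o_i/(1+o_i)$. If $\pi^*$ solves it, then $\pi_i^*\ne1$ and the true odds equal $o_i$. Conversely, true odds that are finite and affine satisfy (3.1), so they equal $o_i$. Finally, $\omega_i=\pi_i/q$.

*Part 5.* Here $z(w)=(Mw,MD)$, where $D$ contains $T-1$ period indicators. The columns of $MD$ span the range of $M$. So $g=Mw-M\bar w$ is a combination of the regressors with coefficient one on $Mw$, and $E[g'g]>0$. Since $E[g]=0$, we have $E[g'z]=(E[g'g],0)$. Lemma 1 gives $\rho=g'/E[g'g]$.

A design is therefore implicit exactly when

$$
M\sum_w\bigl(\pi_i(w)-\bar\pi(w)\bigr)w=0\qquad\text{for all } i.
$$

The kernel of $M$ is spanned by $1_T$ and so meets $\operatorname{span}\mathcal W$ only at zero. The sum itself must then vanish. By linear independence, this means $\pi_i(w)=\bar\pi(w)$ for every $w\ne0$, and summing to one settles $w=0$. The formula for $\omega_i(w)$ follows. This design generates $G_n$ because $z(w)$ does not depend on $i$. ∎
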